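# Logarithmic Regret in Dynamic Spectrum Access with Imperfect Sensing: A Short Proof by Channel Reservation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed secondary users share channels whose primary traffic statistics are unknown. Their detectors make errors, and each transmitter must stay on the same channel as its receiver without a control channel. Liu and Zhao proved that the optimal system regret in this problem has logarithmic order. We give a short, self-contained proof of their theorem. Each slot reserves one channel for one user, in a way that costs nothing when the users agree on the best channels. Acknowledgements collected under a reservation are unaffected by the other users and are known at both ends of the link. No control messages are needed, and the upper bound follows from one application of Hoeffding's inequality. The lower bound follows from one application of Jensen's inequality. The policy is deterministic and fair, and needs no knowledge of the horizon, the traffic loads, or the error probabilities.**

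***Index Terms*—Dynamic spectrum access, imperfect sensing, decentralized multi-armed bandit, system regret, channel reservation.**

## I. Introduction

We revisit the dynamic spectrum access (DSA) problem of Liu and Zhao [1]. In every slot, each of $M$ secondary users senses one of $N$ channels and transmits if the channel appears idle. A transmission fails if the channel is in fact busy or if another user transmits on it. The users know nothing about the traffic loads and cannot consult one another. The main theorem of [1] states that their least possible throughput loss over $T$ slots, relative to an informed central scheduler, is of order $\log T$.

### A. Learning from Acknowledgements under Competition

A user has two sources of information. Detection outcomes are unaffected by other users, but the receiver does not see those of the transmitter. Acknowledgements (ACKs) are seen at both ends, but collisions bias them.

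The SLCD policy of [1] learns from detection outcomes and sends channel rankings to the receiver. Its analysis must therefore handle control overhead and the effect of random delivery delays on learning. It proceeds by induction over the ranks, with three kinds of error at each rank, and uses large-deviation estimates of Lai and Robbins [2].

We learn from ACKs instead and remove the bias by scheduling. Users who agree on the $M$ best channels earn the same total reward however they divide those channels. This freedom is enough to keep everyone but one designated user off one designated channel in each slot, even when the users disagree.

### B. Main Results

We prove both halves of [1, Theorem 1], including the lower-bound constant of [1, Lemma 1]. The policy behind our upper bound has the fairness property of [1, Theorem 3] and an explicit regret bound for every horizon. It takes the place of SLCD in the proof, so we do not reanalyze SLCD itself. The only results quoted are the inequalities of Hoeffding and Jensen.

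SLCD also allows users to number the channels differently. Sec. V recovers this feature from the same learning lemma.

### C. Related Work

Logarithmic lower bounds for the multi-armed bandit (MAB) originate in [2] and, for multiple plays, in [3], to which [1] defers for its proof. Short proofs based on the data-processing inequality appear in [4], [5]. We use the same change of measure, and finish with Jensen's inequality in the form familiar from the Donsker–Varadhan formula.

Sharing the best channels through user offsets comes from [6]. Gai and Krishnamachari [7] gave a confidence-bound version with a simpler analysis. Both assume that channel states are observed despite collisions, so here they would still need a synchronization protocol. Vakili, Liu, and Zhao [8] obtain unbiased samples from a fixed, collision-free exploration schedule. Their argument is short, but it gives the exact logarithmic order only if a lower bound on the gaps between the means is known.

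The closest work, and the simplest proof we know that learns from rewards alone with unknown gaps, is that of Lugosi and Mehrabian [9, Theorem 1]. Each player explores at random until its confidence intervals separate. It then continues for 24 times as long, so as not to bias slower players, and finally competes for an arm. They assume no user identities and obtain a better constant than ours. Identities would make the final competition unnecessary. One would still need the waiting phase, two-sided bounds on the stopping times, restarts for the unknown horizon, and a hopping sequence shared with the receiver. We use a separation test of the same standard kind (see also [10]), and reservation removes these four steps.

Other policies without collision sensing signal through deliberate collisions [11], [12], or avoid collisions through a randomized partition of the parameter space [13]. A precursor of reservation appears in the two-player adversarial strategy of [14], where one player never uses a certain fixed arm. We have not seen the rotating, cost-free reservation of Sec. IV elsewhere.

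## II. Network Model

The model is that of [1]. There are $N$ channels and $M<N$ users. The state $S_n(t)$ of channel $n$ in slot $t$ is $1$ (idle) with probability $\theta_n\in(0,1)$ and $0$ (busy) otherwise, independently over channels and slots. The vector $\Theta=(\theta_1,\dots,\theta_N)$ is unknown and has distinct entries.

Each user is a transmitter–receiver pair and knows its index $m\in\{1,\dots,M\}$, which is the predetermined offset of [1]. In each slot it senses one channel. An idle channel is declared busy with probability $\epsilon<1$. A busy channel is declared idle with probability $\delta$, which is set to meet the constraint on primary collisions. Given the states, detection errors are independent over users and slots.

A user transmits exactly when it declares its channel idle. The transmission succeeds if the channel is idle and no other user transmits on it. Every success is followed by an error-free ACK.

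## III. A Decentralized MAB Formulation

Under a *decentralized policy*, each user chooses its channel from information held by both its transmitter and its receiver. Let $Y(t)$ be the number of data packets delivered in slot $t$. Control packets are not counted. Order the channels so that $\theta_{\sigma(1)}>\dots>\theta_{\sigma(N)}$. The *system regret* of a policy $\pi$ is

$$R_T^\pi(\Theta)=T(1-\epsilon)\sum_{j=1}^M\theta_{\sigma(j)}-\mathbb E\sum_{t=1}^T Y(t).$$

A policy is *uniformly good* if $R_T^\pi(\Theta)=o(T^c)$ for every $\Theta$ and every $c>0$. As in [1]–[3], optimality refers to this class.

For the lower bound we take $\epsilon\le 1/2$, the range in which [1, footnote 5] justifies this benchmark. Outside that range the benchmark can be beaten. For $M=2$, putting both users on the best channel earns $2\epsilon(1-\epsilon)\theta_{\sigma(1)}$ per slot, which makes the regret negative if $\theta_{\sigma(2)}<(2\epsilon-1)\theta_{\sigma(1)}$.

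*Theorem 1 (Liu and Zhao):* The best achievable order of the system regret is $\log T$. More precisely:

- (a) There is a decentralized policy with $\limsup_{T\to\infty}R_T^\pi(\Theta)/\log T<\infty$ for every $\Theta$.
- (b) For $\epsilon\le1/2$, every uniformly good policy has $\liminf_{T\to\infty}R_T^\pi(\Theta)/\log T>0$ for every $\Theta$.

*Proof:* Part (a) follows from Theorem 2 in Sec. IV. Part (b) follows from case (i) of the next lemma. Case (ii) is [1, Lemma 1], and the same argument proves it.

*Lemma 1:* Let $\pi$ be uniformly good, possibly centralized and randomized. Assume one of the following.

- (i) $\epsilon\le1/2$. The *observation* of a sensed channel is defined to be its state, with law $q_\theta=(\theta,\,1-\theta)$.
- (ii) The users always sense $M$ distinct channels. The *observation* is the pair (detection outcome, ACK), with law $q_\theta=\big((1-\epsilon)\theta,\ \delta(1-\theta),\ \epsilon\theta+(1-\delta)(1-\theta)\big)$.

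Let $D(\theta,\theta')$ be the Kullback–Leibler divergence $\mathrm{KL}(q_\theta\|q_{\theta'})$, and put $\lambda=\theta_{\sigma(M)}$. Then

$$\liminf_{T\to\infty}\frac{R_T^\pi(\Theta)}{\log T}\ \ge\ (1-\epsilon)\sum_{n:\,\theta_n<\lambda}\frac{\lambda-\theta_n}{D(\theta_n,\lambda)}.\tag{1}$$

*Proof:* Let $\tau_n$ count the slots up to $T$ in which at least one user senses channel $n$. If $j\ge1$ users sense it, a packet gets through with probability $j\epsilon^{j-1}(1-\epsilon)\theta_n$. In both cases this is at most $(1-\epsilon)\theta_n$. The expected total reward is therefore at most $(1-\epsilon)\sum_n\theta_n\mathbb E\tau_n$. Since $\sum_n\tau_n\le MT$,

$$\frac{R_T^\pi(\Theta)}{1-\epsilon}\ \ge\ \sum_{n\in A^*}(\theta_n-\lambda)\,\mathbb E[T-\tau_n]+\sum_{n\notin A^*}(\lambda-\theta_n)\,\mathbb E\tau_n,\tag{2}$$

where $A^*$ is the set of the $M$ best channels. This inequality uses only $\lambda\ge0$. Its terms are all nonnegative whenever $\lambda$ lies between the $M$th and $(M+1)$th largest means.

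Fix $n\notin A^*$. Form $\Theta'$ by raising $\theta_n$ to a value $\theta'\in(\lambda,1)$ different from the other means, and write $\mathbb E'$ for expectation under $\Theta'$. Under $\Theta'$, channel $n$ is among the $M$ best and $\lambda$ is the $(M+1)$th largest mean. Put $Z=1+T-\tau_n$. Applying (2) to $\Theta'$ with the same $\lambda$ gives

$$1\le\mathbb E'Z\le1+\frac{R_T^\pi(\Theta')}{(1-\epsilon)(\theta'-\lambda)},$$

so $\log\mathbb E'Z=o(\log T)$.

Let $\Lambda$ be the log-likelihood ratio of $\Theta$ to $\Theta'$ for the history up to $T$, including the observations. All factors cancel except those of the observations of channel $n$. The decision to sense precedes the observation, so $\mathbb E\Lambda=D(\theta_n,\theta')\,\mathbb E\tau_n$. By Jensen's inequality,

$$\log\mathbb E'Z=\log\mathbb E[Ze^{-\Lambda}]\ \ge\ \mathbb E\log Z-\mathbb E\Lambda\ \ge\ \Big(1-\frac{\mathbb E\tau_n}{T}\Big)\log(1+T)-D(\theta_n,\theta')\,\mathbb E\tau_n .$$

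The last step uses $\log(1+x)\ge(x/T)\log(1+T)$ for $0\le x\le T$. Rearranging,

$$\big(D(\theta_n,\theta')+o(1)\big)\,\mathbb E\tau_n\ge(1-o(1))\log T.$$

Letting $T\to\infty$ and then $\theta'\downarrow\lambda$ gives $\liminf\mathbb E\tau_n/\log T\ge1/D(\theta_n,\lambda)$. Substitution in (2) proves (1). ∎

## IV. An Order-Optimal Decentralized Policy

We now define the *reservation policy* $\pi_R$.

### A. The Reservation Structure

Divide time into rounds of $MN$ slots. Label the slots of each round, in a fixed order, by the pairs $(i,n)$ with $1\le i\le M$ and $1\le n\le N$. Slot $(i,n)$ reserves channel $n$ for user $i$.

At the start of a round, each user picks its own set $A$ of $M$ channels and decides whether to *explore* in that round. In slot $(i,n)$, user $m$ acts as follows.

- If it is exploring and $m=i$, it senses channel $n$. It records $1$ if an ACK arrives and $0$ otherwise.
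- In every other case, it lists its set as $c_0,\dots,c_{M-1}$ in the cyclic order $n,n+1,\dots,N,1,\dots,n-1$ and senses $c_{(m-i)\bmod M}$.

This rule has two properties.

**(P1)** *In slot $(i,n)$, no user other than $i$ senses channel $n$, whatever sets the users hold.* Indeed, $n$ can appear in a list only as $c_0$, and a user $m\ne i$ never takes $c_0$.

**(P2)** *If all users hold the same set and none explores, they occupy its $M$ channels without collision in every slot.* Indeed, they form the same list and take different positions in it.

| Slot | (1,1) | (1,2) | (1,3) | (2,1) | (2,2) | (2,3) |
|---|---|---|---|---|---|---|
| User 1: $A=\{1,2\}$, exploring | **1** | **2** | **3** | 2 | 1 | 2 |
| User 2: $A=\{2,3\}$, not exploring | 3 | 3 | 2 | 2 | 2 | 3 |

Fig. 1. Channels sensed in one round with $M=2$ and $N=3$. The users meet in slot $(2,1)$, but the recorded samples (bold) are protected.

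### B. Learning and Synchronization

Each user stores the number $s$ of rounds in which it has explored and, for each channel $n$, the sum $W_n$ of the $s$ bits recorded there. These start at zero and are updated at the end of a round.

In round $k$, the user takes for $A$ the $M$ channels with the largest counts $W_n$, breaking ties by channel index. It explores unless the counts pass the test

$$|W_n-W_{n'}|>2\sqrt{s\log k}\qquad\text{for all }n\ne n'.\tag{3}$$

Every choice depends only on the slot number, the user's index, and its past ACKs. The receiver can therefore make the same choice as the transmitter, and every packet carries data.

### C. Order-Optimality

Let $\gamma=\min_{n\ne n'}|\theta_n-\theta_{n'}|$, and for $\Delta>0$ put

$$B_\Delta(T)=1+\Big(\frac{16}{\Delta^2}+2N\Big)\log T.$$

*Theorem 2:* For every $\Theta$, every $\epsilon<1$, every $\delta$, and every $T\ge1$,

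$$R_T^{\pi_R}(\Theta)\le M^3N\,B_{(1-\epsilon)\gamma}(T).$$

*Proof:* We use one fact about a single learner, proved in Appendix A.

*Lemma 2:* For each $n$, let $W_n(s)$ be the sum of the first $s$ terms of an i.i.d. Bernoulli$(\mu_n)$ sequence, where $\Delta=\min_{n\ne n'}|\mu_n-\mu_{n'}|>0$. Start with $s=0$. At some or all of the steps $k=1,2,\dots$, chosen by any rule, apply (3) to the counts $W_n(s)$, and increase $s$ by one exactly when the test fails. Call a step *bad* if the test fails, or if it passes while the counts are ordered differently from the means. Then the expected number of bad steps $k\le T$ is at most $B_\Delta(T)$.

Fix a user. It explores infinitely often, since for fixed counts the test (3) eventually fails. By (P1), each bit it records on channel $n$ equals $1$ exactly when the channel is idle and it detects this. Given the entire past, this event has probability $\mu_n=(1-\epsilon)\theta_n$. The bits recorded on channel $n$ are thus i.i.d. Bernoulli$(\mu_n)$, and Lemma 2 applies with rounds as steps and $\Delta=(1-\epsilon)\gamma$.

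Whether a round is bad for a user is determined before the round begins. If it is bad for no user, then all users hold the set of the $M$ best channels and none explores. By (P2), its slots contribute zero expected regret. Any other round contributes at most $M$ in each of its $MN$ slots. The first $T$ slots lie within the first $T$ rounds, and the expected number of these rounds that are bad for some user is at most $MB_\Delta(T)$. Multiplying proves Theorem 2 and completes the proof of Theorem 1. ∎

The policy also divides the regret evenly. Let $Y_m(t)$ be the reward of user $m$ in slot $t$, and define its local regret by

$$R_{T,m}=\frac TM(1-\epsilon)\sum_{j=1}^M\theta_{\sigma(j)}-\mathbb E\sum_{t=1}^TY_m(t).$$

*Theorem 3:* Under $\pi_R$, we have $|R_{T,m}-R_T^{\pi_R}(\Theta)/M|\le MN$ for all $m$ and $T$.

*Proof:* The rule depends on $m$ and $i$ only through $(m-i)\bmod M$, and counts change only between rounds. Shifting all user indexes $m$ and all slot labels $i$ by one, modulo $M$, therefore preserves the law of the process. Hence all users have the same expected reward in every complete round. The last, incomplete round has fewer than $MN$ slots. ∎

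## V. Extensions and Discussions

*Local channel indexes.* The reservation policy uses the common channel numbering of the network model. SLCD also permits each user its own numbering [1, footnote 6]. Lemma 2 covers this case as well, provided $0<\epsilon<1-\delta$. SLCD needs both conditions too. If $\epsilon=0$, users whose initial schedules coincide receive no ACKs, and if $\epsilon=1-\delta$, detections carry no information.

As in [1], we now learn from detection outcomes and use control packets, but we send the samples rather than the ranking. Take slots as steps. In each slot $t$ in which no probe is in progress, user $m$ applies (3) with $k=t$.

- If the test passes, it uses the channel whose count has rank $1+((m+t)\bmod M)$ for data.
- If the test fails, it starts a *probe*. For each channel in turn, it senses the channel once, notes the detection outcome, and stays there sending this bit until an ACK arrives. At the end of the probe, both ends add the $N$ bits to their counts and increase $s$.

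Both ends again make the same choices. The bits noted on a channel of mean $\theta_n$ are i.i.d. with mean $\delta+(1-\epsilon-\delta)\theta_n$, which increases with $\theta_n$. So Lemma 2 applies with $\Delta=(1-\epsilon-\delta)\gamma$.

In any slot, whichever channels the others sense, an ACK arrives with conditional probability at least $p=\theta_{\sigma(N)}(1-\epsilon)\epsilon^{M-1}$. Given the past, each bad step therefore occupies at most $N(1+1/p)$ slots in expectation. In a slot occupied by no user's bad step, the users are spread over the $M$ best channels and send only data. Summing over users, with a loss of at most $M$ per occupied slot, gives

$$R_T(\Theta)\le M^2N(1+1/p)\,B_{(1-\epsilon-\delta)\gamma}(T).$$

Outside the occupied slots every user follows a rotation through the $M$ best channels, so each local regret is also $O(\log T)$.

*Channel-dependent errors.* Suppose channel $n$ has error probabilities $(\epsilon_n,\delta_n)$ and the throughputs $\mu_n=(1-\epsilon_n)\theta_n$ are distinct. Measure regret against the $M$ largest throughputs. The proof of Theorem 2 applies unchanged with $\Delta=\min_{n\ne n'}|\mu_n-\mu_{n'}|$. Since $\pi_R$ estimates throughput directly, it does not need the condition of [1, Sec. VI] that detection rates and throughputs rank the channels alike.

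## VI. Conclusion

Reserving one channel for one user in each slot makes ACKs unbiased samples that both ends of a link can see. Each user's learning can then be analyzed in isolation, with no synchronization protocol. The logarithmic order of the optimal regret follows from Hoeffding's inequality on one side and Jensen's on the other. We have not tried to optimize the constant in the upper bound.

## Appendix A. Proof of Lemma 2

Hoeffding's inequality [15] states that a sum $W$ of $s\ge1$ independent $[0,1]$-valued variables satisfies $\Pr\{|W-\mathbb EW|>x\}\le2e^{-2x^2/s}$ for $x\ge0$. Let $E_k$ be the event that

$$|W_n(s)-s\mu_n|\le\sqrt{s\log k}\qquad\text{for all }n\text{ and all }0\le s<k.$$

The event $E_1$ always holds. For $k\ge2$, a union bound shows that $E_k$ fails with probability at most $Nk\cdot2k^{-2}=2N/k$. The expected number of steps $k\le T$ at which $E_k$ fails is thus at most $2N\log T$.

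Now consider a step $k\le T$ at which the test is applied and $E_k$ holds. The current value of $s$ is less than $k$, so every difference $W_n(s)-W_{n'}(s)$ is within $2\sqrt{s\log k}$ of $s(\mu_n-\mu_{n'})$.

- If the test passes, each difference has the sign of $\mu_n-\mu_{n'}$, and the step is not bad.
- If the test fails, then $s\Delta\le4\sqrt{s\log k}$, so $s\le16\Delta^{-2}\log T$.

Each failure increases $s$, so the second case occurs at most $1+16\Delta^{-2}\log T$ times. Adding the two bounds gives $B_\Delta(T)$. ∎
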